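# Phase stability in the mean for adaptive dynamical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed gain-phase theorem of Kastendiek et al. certifies an adaptive network by comparing, wherever the gain is not small, the phase of every node and edge with that of every other one. We show that less is needed. We assume stable nodes, edges without poles in the open right half-plane, sectorial responses where phases are used, and a margin near imaginary poles. For any coupling matrix, the permitted phase difference between two components grows linearly with their distance, measured in units of the square root of the loop gain. On graphs with volume doubling and a Sobolev–Poincaré inequality, the extreme phases can be replaced by exponential means over balls. Both conditions cost a phase margin proportional to a free parameter and to the conditioning of the components. The earlier theorem is recovered when this parameter is zero, and the square root cannot be replaced by a function of slower growth.

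We construct Kuramoto-type networks that the averaged condition proves stable at every coupling strength, although their phases wind through a full turn. At strong coupling they fail the Davis–Wielandt shell test. They also defeat every test that sees only neighborhoods of a prescribed radius and the norm of the coupling matrix.

**The stability of an adaptive network can be certified from the way its nodes and edges amplify and delay oscillations. In the usual conditions the worst components decide, however rare they are and however far apart they lie. This paper shows that the loop gain sets a length scale for the comparison of phases. On lattice-like graphs with well-conditioned components, the comparison only has to succeed on average.**

## I. Introduction

In an adaptive network the edges have dynamics of their own, which drive the nodes and are driven by them [2,3]. Kastendiek, Niehues, Delabays, Gross and Hellmann [1] wrote the linearization of such a system as a feedback loop between nodes and edges. Building on matrix phase theory [4,5], they proved stability if the gains are small at high frequencies and, at each lower frequency, all phases fit into one interval shorter than $\pi$.

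Several refinements are available. Separation of Davis–Wielandt shells [6] uses gain and phase jointly. Liu et al. [7] and Hallinan and Lestas [8] extend it to matrix multipliers. Cifelli and Anta [9] let some devices obey a gain bound and others a phase bound. Kastendiek, Niehues and Hellmann [10] treat directed edges with the help of the algebraic connectivity. Tests on a component and its immediate neighbors go back to Lestas and Vinnicombe [11] and are developed further in [8].

In this work we weaken the phase condition itself. Let $\theta^\pm$ denote the extreme phases of the components and $g$ a reference loop gain. Let $\rho$ measure how far the components are from scalars with the reference gains. On lattice-like graphs, and for sectorial components, we replace the condition $\max\theta^+-\min\theta^-<\pi$ of [1] by

$$
\varepsilon\log\Big(\langle e^{\theta^+/\varepsilon}\rangle_Q\,\langle e^{-\theta^-/\varepsilon}\rangle_Q\Big)\le \pi-C_*\rho\,\varepsilon+\frac{\varepsilon r}{\sqrt g}
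$$

for all balls $Q$. Here $r$ is the radius of $Q$, the brackets are averages over $Q$, and $\varepsilon>0$ is free. The constant $C_*$ depends only on the geometric constants of the graph, not on its size. For arbitrary coupling we prove a pairwise version with explicit constants. That version is elementary and close in spirit to [11]. The averaged one is our main result.

The tools come from harmonic analysis. The condition is of Muckenhoupt type [12]. Lemma 3 adapts the div-curl lemma of Coifman, Lions, Meyer and Semmes [13] to a network. Lemma 4 is a damped version of Neugebauer's insertion theorem [14], proved with the Rubio de Francia iteration [15] and an argument of Coifman and Rochberg [16]. Splitting a phase into a bounded part and a part of bounded mean oscillation is familiar from Toeplitz operators [17]. The use of covering graphs to limit local tests goes back to Angluin [18].

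Section II explains the idea, and Section III fixes the setting. Section IV contains the main theorem. Section V applies it to Kuramoto-type systems and compares it with other tests. Two lemmas are proved in the appendices. We write $|\cdot|$ or $\|\cdot\|$ for Euclidean norms, $\overline\sigma$ for the largest singular value, and $\Re$ for the Hermitian part of a matrix.

## II. Rotating half-planes: High-level sketch

Suppose that a signal sustains itself in the loop at some frequency. Each component $a$ then absorbs a complex power $S_a$, whose argument is a phase of that component. These powers sum to zero, by Tellegen's theorem [19]. This is impossible if they all lie in one open half-plane, which is the small phase argument.

The powers satisfy more than one identity. Power travels along the network, so $S$ is a divergence, and $\sum_a f_aS_a$ is small whenever $f$ varies little. With $f_a=e^{-i\psi_a}$, the half-plane may therefore rotate from place to place.

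On any graph, a rotation of small order $1/\sqrt g$ per step is harmless. On a lattice it even suffices that $\psi$ has small mean oscillation, and this holds at every gain. Such a function can have a large range, the standard example being a small multiple of the logarithm of the distance from a point. The averaged phase condition guarantees that a suitable $\psi$ exists.

## III. Feedback loops, sectors and geometry

### A. The feedback loop

As in [1], let

$$
H(s)=\bigoplus_n T_n(s),\qquad G(s)=B\Big(\bigoplus_l T_l(s)\Big)B^\dagger ,
$$

where $B$ is a constant real matrix with blocks $B_{nl}$. All transfer matrices are square, real-rational and proper. The node matrices $T_n$ are stable. The edge matrices $T_l$ have no poles in the open right half-plane, and $i\Omega$ is the set of their imaginary poles.

The loop $G\#H$ consists of $(I+HG)^{-1}$, $(I+HG)^{-1}H$, $G(I+HG)^{-1}$ and $G(I+HG)^{-1}H$. It is *stable* if these have no poles in the closed right half-plane, including $\infty$. Neutral modes that do not appear in them, such as a global phase shift, are not counted.

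Let $\Gamma$ be the union of the imaginary axis, the point $\infty$, and small right half-discs around the points of $i\Omega$, with $i\Omega$ itself removed. Thus $\Gamma$ contains all sufficiently tightly indented Nyquist contours.

Nodes and edges are both called *components*. We write $n\sim l$ if $B_{nl}\ne0$, and assume that the resulting bipartite graph is connected. Its graph distance is $d(a,b)$, and $Q(a,r)=\{b:d(a,b)\le r\}$ is a ball. Let $\beta$ be the spectral norm of the matrix with entries $\overline\sigma(B_{nl})$.

We speak of *graph coupling* if $B=B_0\otimes I$, where $B_0$ is the signed incidence matrix of a connected graph. This graph has $N$ nodes, maximal degree $D$ and algebraic connectivity $\lambda_2$. In this case $\beta^2\le 2D$.

### B. Sectors and reference gains

Fix $s\in\Gamma$. A *sector* of an edge is a real interval $[\theta_l^-,\theta_l^+]$ that contains an argument of every nonzero number $z^\dagger T_lz$. A sector of a node is defined in the same way with $T_n^\dagger$ in place of $T_n$. In terms of matrix phases [4], one may take

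$$
[\underline\phi(T_l),\overline\phi(T_l)]\qquad\text{and}\qquad[-\overline\phi(T_n),-\underline\phi(T_n)].
$$

Each interval may be shifted by any multiple of $2\pi$. A matrix $T$ is *sectorial* if $z^\dagger Tz\neq0$ for all $z\ne0$.

Choose *reference gains* $w_a>0$ and put $g=\max_{n\sim l}w_nw_l$. We call them *uniform* if they take one value on the nodes and one on the edges. The *conditioning* $\rho\in[1,\infty]$ is the least number with

$$
\tfrac12\big(w_a|z|^2+|T_az|^2/w_a\big)\le\rho\,|z^\dagger T_az|\qquad\text{for all }a\text{ and }z\neq0. \tag{1}
$$

It is finite exactly when all components are sectorial. For nonzero scalars and $w_a=|T_a|$ it equals $1$. We use the convention $\infty\cdot0=0$.

In this notation, the four phase inequalities of [1] merge into one.

**Theorem 1** (Kastendiek et al. [1, Proposition 5]). *Let the nodes be sectorial on the imaginary axis, and let $\omega_c>0$ exceed $|\omega|$ for all $\omega\in\Omega$. Below $\omega_c$, let the edges have full rank along the indented axis, and let $\theta_a^+-\theta_b^-<\pi$ for all $a,b$. From $\omega_c$ on, let*

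$$
\overline\sigma(B)^2\,\max_n\overline\sigma(T_n)\,\max_l\overline\sigma(T_l)<1. \tag{G}
$$

*Then $G\#H$ is stable.*

Near imaginary poles we read these hypotheses as the proof in [1] uses them (see also [10]). The inequalities also hold on the indentations, and the sectors are centered at $0$ for small real $s$. Near a pole other than $0$, the inequalities that involve a node hold with a fixed margin. Our proofs do not use Theorem 1.

### C. Lattice-like graphs

Node quantities are extended by zero to the edges, and conversely. The average over a ball $Q$ is $\langle\cdot\rangle_Q$, and $|Q|$ is its number of components.

A graph is *lattice-like*, with constants $C_0,C_1\ge1$ and $1<p<2$, if it has the following two properties.

*Volume doubling.* $|Q(a,2r)|\le C_0|Q(a,r)|$ for all $a$ and all $r\ge0$. In particular $D\le C_0$.

*Sobolev–Poincaré inequality.* Let $Q=Q(a,r)$ with $r\ge1$, let $v$ be a scalar function on the nodes, and let $z$ be its mean over the nodes of $Q$. With $p'=p/(p-1)$,

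$$
\langle|v-z|^{p'}\rangle_Q^{1/p'}\le C_0\,r\,\langle|B_0^\dagger v|^p\rangle_{Q(a,C_1r)}^{1/p}. \tag{2}
$$

Doubling and an $L^1$ Poincaré inequality imply (2) for $p$ close to $2$ [20]. Boxes and tori in $\mathbb Z^k$ are therefore lattice-like, with constants that depend only on $k$. In Section IV and the appendices, $C$ and $c$ denote positive constants that depend only on $C_0,C_1,p$.

## IV. Stability of adaptive networks

### A. The power balance

Take $t\in(0,1]$, arbitrary node outputs $v$ and arbitrary edge outputs $y$. The corresponding inputs are

$$
x=tB^\dagger v,\qquad u=-tBy .
$$

Define the powers $S_n=v_n^\dagger u_n$ and $S_l=x_l^\dagger y_l$, and the energy

$$
E=\tfrac12\sum_n\big(w_n|u_n|^2+|v_n|^2/w_n\big)+\tfrac12\sum_l\big(w_l|x_l|^2+|y_l|^2/w_l\big).
$$

For every function $f$ on the components,

$$
\sum_af_aS_a=t\sum_{n\sim l}(f_l-f_n)\,v_n^\dagger B_{nl}y_l. \tag{3}
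$$

For graph coupling we have $\sum_nB_{nl}=0$. Hence, for every constant vector $z$,

$$
\sum_af_aS_a=t\sum_{n\sim l}(f_l-f_n)(v_n-z)^\dagger B_{nl}y_l+z^\dagger\sum_nf_nu_n. \tag{4}
$$

We say that $f$ has *defect at most $\eta$* if $|\sum_af_aS_a|\le\eta E$ for all $v,y,t$. Set

$$
R=\beta\sqrt g,\qquad\text{or}\qquad R=\sqrt{2D\min\{g,1/\lambda_2\}}, \tag{5}
$$

where the second choice is allowed for graph coupling with uniform reference gains.

**Lemma 2.** *If $|f_n-f_l|\le\ell$ whenever $n\sim l$, then $f$ has defect at most $\ell R$.*

*Proof.* In (3), use $1\le\sqrt{g/(w_nw_l)}$. This gives the bound

$$
\ell\beta\sqrt g\,\Big(\sum_n|v_n|^2/w_n\Big)^{1/2}\Big(\sum_l|y_l|^2/w_l\Big)^{1/2}\le\ell\beta\sqrt g\,E .
$$

For the bound involving $\lambda_2$, let $z$ in (4) be the mean of $v$. Then $t\|v-z\|\le\|x\|/\sqrt{\lambda_2}$, so the first term is at most $\ell\sqrt{2D/\lambda_2}\,\|x\|\|y\|$.

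Since $\sum_nu_n=0$, we may subtract the node mean $\bar f$ from $f$ in the second term. We have $|z|\le\|v\|/\sqrt N$ and $\sum_n|f_n-\bar f|^2\le(ND/2)(2\ell)^2/\lambda_2$. The second term is thus at most $\ell\sqrt{2D/\lambda_2}\,\|u\|\|v\|$. Finally, $\|x\|\|y\|+\|u\|\|v\|\le E$. ∎

Write $\operatorname{osc}_Qf=\langle|f-\langle f\rangle_Q|\rangle_Q$ for the mean oscillation. The next two lemmas are proved in the appendices.

**Lemma 3.** *Assume graph coupling on a lattice-like graph, with uniform reference gains. If $\operatorname{osc}_Qf\le m(1+r/\sqrt g)$ for every ball $Q$ of radius $r$, then $f$ has defect at most $Cm$.*

**Lemma 4.** *Assume volume doubling. Let $\alpha,\alpha'$ be real functions on the components with $\langle e^{\alpha}\rangle_Q\langle e^{-\alpha'}\rangle_Q\le e^{r/\sqrt g}$ for every ball $Q$ of radius $r$. Then there is a real function $\psi$ with*

$$
\alpha-C\le\psi\le\alpha'+C,\qquad\operatorname{osc}_Q\psi\le C(1+r/\sqrt g)\quad\text{for every ball}.
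$$

### B. Gain, distance and averages

We now state the two new phase conditions. The sectors, the reference gains and $\varepsilon$ may be chosen separately at each $s$.

**Distance condition.** The nodes are sectorial, and there is an $\varepsilon\ge0$ with $\rho\varepsilon<1$ such that, for all components $a,b$,

$$
\theta_a^+-\theta_b^-<\pi-2\arcsin(\rho\varepsilon)+\frac{\varepsilon\,d(a,b)}{R}. \tag{D}
$$

**Averaged condition.** The coupling is graph coupling on a lattice-like graph, the reference gains are uniform, and $\rho<\infty$. There is an $\varepsilon>0$ such that, for every ball $Q$ of radius $r\ge0$,

$$
\varepsilon\log\Big(\langle e^{\theta^+/\varepsilon}\rangle_Q\,\langle e^{-\theta^-/\varepsilon}\rangle_Q\Big)\le\pi-C_*\rho\,\varepsilon+\frac{\varepsilon r}{\sqrt g}. \tag{A}
$$

**Theorem 5** (Mixed Gain-Phase Theorem in the Mean). *There is a constant $C_*$, depending only on $C_0,C_1,p$, such that the following holds in the setting of Section III A.*

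*i) If at each $s\in\Gamma$ one of* (G), (D), (A) *holds, then $G\#H$ has no poles in the closed right half-plane, including $\infty$, outside $i\Omega$.*

*ii) Suppose in addition that for each $\omega_0\in\Omega$ the matrices $T_n(i\omega_0)$ are sectorial, and that there are $\gamma>0$ and points $s_k\to i\omega_0$ in $\Gamma$ at which* (D) *or* (A) *holds with the node sectors widened by $\gamma$ on both sides. Then $G\#H$ is stable.*

*Remark.* Theorem 1 is the case in which only (G), and (D) with $\varepsilon=0$, are used. At a pole $\omega_0=0$, hypothesis ii) then holds along the real axis. There the edge sectors lie in $(-\pi/2,\pi/2)$, and the node sectors stay in a compact subset of that interval. At other poles, ii) is the margin mentioned after Theorem 1.

The left side of (A) tends to $\max_Q\theta^+-\min_Q\theta^-$ as $\varepsilon\to0$. So (A) also contains the phase condition of Theorem 1 whenever its standing assumptions hold. For $\varepsilon>0$ it is a bound on the average of $\exp[(\theta_a^+-\theta_b^--\pi)/\varepsilon]$ over all pairs $a,b\in Q$. Individual pairs may violate the old inequality.

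*Proof.* **Step 1: a rotating half-plane.** Suppose that (D) or (A) holds at $s$. We construct real numbers $\psi_a$, a margin $\delta\in(0,\pi/2]$ and $\eta\ge0$ such that

$$
[\theta_a^-,\theta_a^+]\subset\big[\psi_a-\tfrac\pi2+\delta,\ \psi_a+\tfrac\pi2-\delta\big],\qquad\rho\eta<\sin\delta, \tag{6}
$$

and $f=e^{-i\psi}$ has defect at most $\eta$. The inclusion itself forces $\delta\le\pi/2$.

Under (D) there are finitely many strict inequalities. Hence some $\delta>\arcsin(\rho\varepsilon)$ satisfies $\theta_a^+-\theta_b^-\le\pi-2\delta+\varepsilon d(a,b)/R$ for all $a,b$. Following McShane [21], put

$$
\psi_a=\max_b\big(\theta_b^+-\varepsilon d(a,b)/R\big)-\tfrac\pi2+\delta .
$$

The inclusion in (6) holds, and $\psi$ changes by at most $\varepsilon/R$ between neighbors. Lemma 2 gives $\eta=\varepsilon$.

Under (A), the functions

$$
\alpha=\frac{\theta^+-\pi/2}{\varepsilon}+\frac{C_*\rho}2,\qquad\alpha'=\frac{\theta^-+\pi/2}{\varepsilon}-\frac{C_*\rho}2
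$$

satisfy the hypothesis of Lemma 4. Let $C_2$ be the constant of that lemma, and let $\psi$ be $\varepsilon$ times the function it provides. The inclusion in (6) holds with $\delta=\varepsilon(C_*\rho/2-C_2)$.

Since $\operatorname{osc}_Qe^{-i\psi}\le2\operatorname{osc}_Q\psi$, Lemma 3 gives $\eta=C_3\varepsilon$, where $C_3$ depends only on $C_0,C_1,p$. Fix $C_*>\max\{4C_2,2\pi C_3\}$. Then $\delta\ge C_*\rho\varepsilon/4$, and so $\sin\delta\ge2\delta/\pi>\rho\eta$.

**Step 2: no self-sustained signal.** We claim that

$$
\det\big(I+t^2H(s)G(s)\big)\ne0\qquad\text{for }s\in\Gamma,\ t\in[0,1]. \tag{7}
$$

This is clear for $t=0$ and under (G). Otherwise, suppose that $v=-t^2HGv$ with $v\neq0$. Put $x=tB^\dagger v$, $y_l=T_lx_l$ and $u=-tBy$. Then $v_n=T_nu_n$, so $u\ne0$. As the nodes are sectorial, $\sum_a|S_a|>0$.

Every nonzero $S_a$ has an argument in the sector of $a$. By (6) and (1),

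$$
\sin\delta\sum_a|S_a|\le\Re\sum_af_aS_a\le\eta E\le\rho\eta\sum_a|S_a| .
$$

This contradicts (6).

**Step 3: the argument principle.** Take an indented contour in $\Gamma$. To its right, including $\infty$, the determinant in (7) is analytic in $s$ and continuous in $t$. By (7), its number of zeros there does not depend on $t$. That number is zero at $t=0$. Shrinking the indentations proves i).

**Step 4: imaginary poles.** Put $Y=G(I+HG)^{-1}$. Since $(I+HG)^{-1}=I-HY$ and $H$ is stable, it suffices to show that the rational matrix $Y$ is bounded along $s_k$.

Suppose that it is not. Along a subsequence there are vectors $\xi\to0$ with $\|Y\xi\|=1$, where we drop the index $k$. With $t=1$, put $v=(I+HG)^{-1}\xi$, $x=B^\dagger v$, $y_l=T_lx_l$ and $u=-By$. Then $\|u\|=1$ and $v=Hu+\xi$.

Let $S^0$ and $E^0$ be the powers and the energy with $v_n$ replaced by $T_nu_n$ in the node terms. Then $\sum_a|S_a-S_a^0|\to0$. Because the $T_n(i\omega_0)$ are sectorial, $\sum_n|S_n^0|$ stays bounded away from zero.

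Take $f,\delta,\eta$ from Step 1, applied to the widened sectors. Inequality (1) gives $1/w_n\le2\rho/\overline\sigma(T_n)$, and $\rho\eta<1$. So $\eta/w_n$ is bounded, and $\eta(E-E^0)\to0$. Consequently,

$$
\Re\sum_af_aS_a^0\le\rho\eta\sum_a|S_a^0|+o(1).
$$

The original node sectors have margin $\delta+\gamma\le\pi/2$, and $\sin(\delta+\gamma)-\sin\delta\ge1-\cos\gamma$. Therefore

$$
\Re\sum_af_aS_a^0\ge\sin\delta\sum_a|S_a^0|+(1-\cos\gamma)\sum_n|S_n^0| .
$$

The last two inequalities are incompatible for large $k$. ∎

**Corollary 6.** *Let $\rho<\infty$ and $0<\delta<\pi$, and let $r_0\ge\pi\rho R/\sin(\delta/2)$ be an integer. If $\theta_a^+-\theta_b^-<\pi-\delta$ whenever $d(a,b)\le r_0$, then* (D) *holds.*

*Proof.* Split a shortest path into pieces of length at most $r_0$ and add the inequalities. This gives $\theta_a^+-\theta_b^-<\pi-\delta+\pi d(a,b)/r_0$ for all $a,b$. Take $\varepsilon=\sin(\delta/2)/\rho$. ∎

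On expanders of bounded degree with uniform reference gains, (5) shows that $r_0$ can be chosen independently of the network size and of the gain.

### C. Components that are not sectorial

The same relaxation applies to quadratic constraints of the kind used in [6–8]. Assume graph coupling on a lattice-like graph, with uniform reference gains. Fix $s\in\Gamma$, $\varepsilon>0$, a matrix $F$ with $\overline\sigma(F)\le1$, and positive semidefinite matrices $\Pi_1,\Pi_2$. Call an angle $\psi$ *admissible* for an edge or a node, respectively, if

$$
\begin{aligned}
\Re(e^{-i\psi}FT_l)+\Pi_1-\overline\sigma(B)^2\,T_l^\dagger\Pi_2T_l&\succeq C_*\varepsilon\,(w_lI+T_l^\dagger T_l/w_l),\\
\Re(e^{-i\psi}T_n^\dagger F)+\Pi_2-\overline\sigma(B)^2\,T_n^\dagger\Pi_1T_n&\succeq C_*\varepsilon\,(w_nI+T_n^\dagger T_n/w_n).
\end{aligned}
$$

**Proposition 7.** *Suppose that each component has an interval $[\psi_a^-,\psi_a^+]$ of admissible angles, and that*

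$$
\langle e^{\psi^-/\varepsilon}\rangle_Q\langle e^{-\psi^+/\varepsilon}\rangle_Q\le e^{r/\sqrt g-C_*}
$$

*for every ball of radius $r$. Then* (7) *holds at $s$, so this condition may replace* (G) *in Theorem 5.*

*Proof.* Apply Lemma 4 to $\psi^-/\varepsilon+C_*/2$ and $\psi^+/\varepsilon-C_*/2$. As in Step 1, we obtain admissible angles $\psi_a$ for which $f=e^{-i\psi}$ has defect at most $C_3\varepsilon$.

Take a signal as in Step 2, evaluate the matrix inequalities on $x_l$ and $u_n$, and add them. The terms with $\Pi_1$ and $\Pi_2$ have a nonpositive sum, since $x=tB^\dagger v$ and $u=-tBy$. The remaining terms are the real part of $\sum_af_aS_a$ for the outputs $v_n$ and $Fy_l$, whose energy is at most $E$. Hence $2C_*\varepsilon E\le C_3\varepsilon E$, and the signal vanishes. ∎

If one common angle makes all left sides positive definite, the hypothesis holds for small $\varepsilon$. Thus the strict component-wise test with a common multiplier is a special case.

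## V. Stability of Kuramoto-type adaptive systems

We consider identical phase oscillators whose edges filter the coupling signal and whose nodes apply an inverse filter:

$$
\dot\chi_n=-K\,P_n(\partial_t)^{-1}\sum_lB_{nl}\,P_l(\partial_t)\sin(B^\dagger\chi)_l .
$$

Each component has a parameter $q_a\in[0,1]$, and $P_a(s)=P(s;q_a)$ with

$$
P(s;q)=\Big(\frac{s+\kappa}{\kappa s+1}\Big)^8,\qquad\kappa=\tan\frac{\pi(2+q)}8 .
$$

At the in-phase state, $T_n=K/P_n$ and $T_l=P_l/s$.

In the closed right half-plane, $P$ and $1/P$ are bounded by $\rho_0=\tan^8(3\pi/8)$. Take the branch of $\log P$ that is real for $s>0$. Since $|\partial_\kappa\log P|\le16$, it is Lipschitz in $q$ with a constant $\Lambda$ independent of $s$. Moreover,

$$
P(s;0)=1,\qquad|P(s;q)|=1\ \text{ for }|s|=1,\qquad\arg P(i;q)=-2\pi q .
$$

We use $w_n=K$ and $w_l=1/|s|$, so that $g=K/|s|$ and $\rho\le\rho_0$. The sectors are the single points $\theta_n=\arg P_n$ and $\theta_l=\arg P_l-\arg s$. Condition (G) holds at $\infty$. Hypothesis ii) of Theorem 5 holds along the positive real axis, where all phases vanish.

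### A. Stability at every coupling strength

Take a cycle with an even number $Z\ge4$ of nodes, and attach a path with $ZM$ edges to one of them. Let $d_a$ be the distance of a component from the cycle, and put

$$
\tau_a=1+\frac{d_a}{2Z},\qquad q_a=1-\frac{\log\tau_a}{\log(1+M)} .
$$

Recall that the Davis–Wielandt shell of a matrix $X$ is $\{(z^\dagger Xz,|Xz|^2):|z|=1\}$. The shell test requires the shells of $-H^{-1}$ and $t^2G$ to be disjoint for all $t\in(0,1]$. Its graphical projections are more conservative [7].

**Proposition 8.** *There is an $M_0$, independent of $Z$, such that the following holds for $M\ge M_0$.*

*i) Theorem 5 proves stability for every $K>0$.*

*ii) For all large $K$, both conditions of Theorem 1 and the shell test fail at $s=i$.*

*iii) For all large $K$ there is an unstable network that covers the given one and has the same $\overline\sigma(B)$. Each of its balls of radius less than $Z$ is a copy of a ball of the given network, with the same components.*

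Part iii) rules out a whole class of tests. Suppose that a test consists of inequalities on neighborhoods of radius less than $Z$, possibly with local or common multipliers, and uses no global graph data other than $D$ and $\overline\sigma(B)$. A certificate for the given network would lift to the unstable cover, so no such certificate exists.

*Proof.* i) There are at most three components at each distance from a given one. This gives volume doubling, and $|Q|\le4r$ for $r\ge1$. Any two nodes of a ball are joined by a path in it, so $|v-z|\le\sum_Q|B^\dagger v|$ on its nodes. This gives (2) with $C_1=1$ and $p=3/2$. The constants do not depend on $Z$ or $M$.

Let a ball $Q$ have $m$ components, and let $\tau_Q$ be the maximum of $\tau$ on it. Exactly $2Z\tau_Q$ components have $\tau\le\tau_Q$, so $m\le2Z\tau_Q$. The ball is connected, and $\tau$ changes by at most $1/(2Z)$ between neighbors. Hence its $j$-th largest value on $Q$ is at least $\tau_Q-(j-1)/(2Z)\ge\tau_Q(m-j+1)/m$. It follows that

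$$
\langle(\tau_Q/\tau)^{1/2}\rangle_Q\le\frac1m\sum_{j=1}^m(m/j)^{1/2}\le2. \tag{8}
$$

Put $\varepsilon=2\Lambda/\log(1+M)$. On $Q$, the phase $\arg P_a$ differs from its value at the maximum of $\tau$ by at most $(\varepsilon/2)\log(\tau_Q/\tau_a)$. By (8), the left side of (A) is at most $\pi/2+\varepsilon\log4$. So (A) holds at every finite $s\in\Gamma$ and for every $K$ once $\varepsilon(\log4+C_*\rho_0)\le\pi/2$.

ii) For large $M$, the points $P_n(i)=e^{-2\pi iq_n}$ are so dense on the unit circle that their convex hull contains the disc of radius $1/2$. Hence the phase condition of Theorem 1 fails, and (G) fails for large $K$. Moreover, the shell of $-KH^{-1}$ contains all points $(\zeta,1)$ with $|\zeta|\le1/2$.

The range of $G$ is orthogonal to the constants. A unit vector $z\notin\ker G$ close to a constant vector therefore satisfies $|z^\dagger Gz|\le|Gz|/2$. For $K\ge1/|Gz|$, choose $t^2=1/(K|Gz|)$. The shell of $Kt^2G$ then contains one of the points $(\zeta,1)$.

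iii) Apply (8) and Jensen's inequality to the whole network. The mean of $q_n$ over the nodes is at most $4\log2/\log(1+M)$. For large $M$, the mean of $P_n(s)$ is thus within $1/2$ of $1$ throughout the right half-plane.

Let $s$ move from $1$ to $i$ along the unit circle. The argument of $P(s;1)/(s\sum_nP_n)$ moves from $0$ to at most $-5\pi/2+\pi/6$, so it equals $-\pi$ at an interior point. Hence there is a $\mu>0$ such that

$$
\Delta(s)=\mu P(s;1)+Zs\sum_nP_n(s)
$$

has a zero in the open right half-plane. Note that $\Delta(1)>0$.

Now take the cover formed by a cycle of $kZ$ nodes, with a copy of the path at every $Z$-th node. Its balls have the stated property. Both graphs are bipartite, so their Laplacians are similar to their signless Laplacians. The Perron vector of the latter lifts to the cover, which shows that $\overline\sigma(B)$ is unchanged.

Consider signals on the cover that are multiplied by $e^{2\pi i/k}$ from one copy to the next. They are governed by the square matrix $B_k$ obtained from $B$ by multiplying one entry of one cycle edge by this factor or its conjugate. The cover is unstable if

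$$
\Delta_K(s)=\det\Big(B_k\operatorname{diag}(P_l)B_k^\dagger+\frac sK\operatorname{diag}(P_n)\Big)
$$

has a zero in the open right half-plane.

Let $k$ be the integer nearest to $2\pi\sqrt{K/\mu}$. Then $K|\det B_k|^2=K|1-e^{2\pi i/k}|^2\to\mu$ as $K\to\infty$. By the matrix-tree theorem, every principal cofactor of $B\operatorname{diag}(P_l)B^\dagger$ equals $Z\prod_lP_l/P(s;1)$. Expanding in $1/K$ gives, locally uniformly,

$$
K\Delta_K(s)\longrightarrow\frac{\prod_lP_l(s)}{P(s;1)}\,\Delta(s).
$$

Hurwitz's theorem provides the required zero for all large $K$. ∎

### B. The length scale is optimal

**Proposition 9.** *Let $\tilde R$ be a positive nondecreasing function with $\tilde R(g)/\sqrt g\to0$ as $g\to\infty$. If $\sqrt g$ in* (A)*, or $R$ in* (D)*, is replaced by $\tilde R(g)$, then Theorem 5 fails on paths, whatever the value of $C_*$.*

*Proof.* Take a path with $N$ nodes and $K=\mu N^2$. Let $q=0$ on the first fraction $1/2-\nu$ of the path and $q=1$ on the last such fraction, and interpolate linearly in between.

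There is an $s_0$ on the unit circle with $\Re s_0>0$ and $P(s_0;1)=-1$. Choose a closed disc around $s_0$ in the open right half-plane, on whose boundary $1+P(s;1)\neq0$. Define $v$ by $v_1=1$ and

$$
KP_{(n,n+1)}\,(v_{n+1}-v_n)=s\sum_{m\le n}P_mv_m .
$$

Then $(I+HG)v=0$ exactly when $\sum_{m\le N}P_mv_m=0$. Summing the increments gives $|v_n-1|\le O(1/\mu)\max_m|v_m|$. So $v_n=1+O(1/\mu)$ for large $\mu$, uniformly on the disc and in $N$. Therefore

$$
\frac1N\sum_mP_mv_m=\frac{1+P(s;1)}2+O\Big(\nu+\frac1N+\frac1\mu\Big).
$$

Fix $\nu$ small and $\mu$ large. By Rouché's theorem, the network is unstable for all large $N$.

Nevertheless, the modified hypotheses hold. Choose $s_1>0$ such that $|\arg P|<\pi/4$ for $|s|\le s_1$. For these $s$, condition (D) holds with $\varepsilon=0$.

For $|s|>s_1$ we have $g\le\mu N^2/s_1$, so $\tilde R(g)=o(N)$ uniformly. Also $\theta_a-\theta_b\le\pi/2+O(d(a,b)/N)$. Fix $\varepsilon>0$ so small that $C_*\rho_0\varepsilon$ and $2\arcsin(\rho_0\varepsilon)$ are below $\pi/2$. Then both modified conditions hold for large $N$. ∎

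## VI. Discussion

The phase condition of [1] treats the components as an unordered collection. We have shown how their positions can be used. For any coupling, distant components may differ more in phase than nearby ones, on a length scale of the order of the square root of the loop gain. On lattice-like graphs, the comparison only has to hold in an exponential mean. Proposition 8 shows that this certifies networks beyond the reach of tests on bounded neighborhoods. The additional information is the Sobolev–Poincaré inequality, whose constants are not preserved under covers.

The conditions are sufficient and not necessary. Condition (D) is explicit, but we have not computed $C_*$, and the networks of Proposition 8 are extremely large. The advantage of (A) established here is therefore asymptotic. Unlike the classical phase condition, (A) also depends on the spread of the gains, through $\rho$.

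It would be useful to determine good constants for specific lattices, and to allow the reference gains in (A) to drift as well. Whether the method extends to the directed couplings of [10] remains open.

## References

[1] N. Kastendiek, J. Niehues, R. Delabays, T. Gross, F. Hellmann, "Phase and gain stability for adaptive dynamical networks," Chaos **35**, 053142 (2025); arXiv:2411.10387.

[2] T. Gross, B. Blasius, "Adaptive coevolutionary networks: a review," J. R. Soc. Interface **5**, 259 (2008).

[3] R. Berner, T. Gross, C. Kuehn, J. Kurths, S. Yanchuk, "Adaptive dynamical networks," Phys. Rep. **1031**, 1 (2023).

[4] W. Chen, D. Wang, S. Z. Khong, L. Qiu, "A phase theory of multi-input multi-output linear time-invariant systems," SIAM J. Control Optim. **62**, 1235 (2024).

[5] D. Zhao, W. Chen, L. Qiu, "When small gain meets small phase," arXiv:2201.06041 (2022).

[6] I. Lestas, "Large scale heterogeneous networks, the Davis–Wielandt shell, and graph separation," SIAM J. Control Optim. **50**, 1753 (2012).

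[7] X. Liu, L. Huang, H. Chen, H. Xin, "Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints," arXiv:2609.35424 (2026).

[8] L. Hallinan, I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315 (2026).

[9] D. Cifelli, A. Anta, "Partitioned mixed small gain-phase decentralized stability criterion for power systems," arXiv:2608.03641 (2026).

[10] N. Kastendiek, J. Niehues, F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017 (2026).

[11] I. Lestas, G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," IEEE Trans. Autom. Control **51**, 1613 (2006).

[12] B. Muckenhoupt, "Weighted norm inequalities for the Hardy maximal function," Trans. Amer. Math. Soc. **165**, 207 (1972).

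[13] R. Coifman, P.-L. Lions, Y. Meyer, S. Semmes, "Compensated compactness and Hardy spaces," J. Math. Pures Appl. **72**, 247 (1993).

[14] C. J. Neugebauer, "Inserting $A_p$-weights," Proc. Amer. Math. Soc. **87**, 644 (1983).

[15] R. Coifman, P. W. Jones, J. L. Rubio de Francia, "Constructive decomposition of BMO functions and factorization of $A_p$ weights," Proc. Amer. Math. Soc. **87** (1983).

[16] R. Coifman, R. Rochberg, "Another characterization of BMO," Proc. Amer. Math. Soc. **79**, 249 (1980).

[17] A. Devinatz, "Toeplitz operators on $H^2$ spaces," Trans. Amer. Math. Soc. **112**, 304 (1964).

[18] D. Angluin, "Local and global properties in networks of processors," Proc. 12th ACM STOC, 82 (1980).

[19] B. D. H. Tellegen, "A general network theorem, with applications," Philips Res. Rep. **7**, 259 (1952).

[20] P. Hajłasz, P. Koskela, "Sobolev met Poincaré," Mem. Amer. Math. Soc. **145**, no. 688 (2000).

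[21] E. J. McShane, "Extension of range of functions," Bull. Amer. Math. Soc. **40**, 837 (1934).

[22] J. Heinonen, *Lectures on Analysis on Metric Spaces* (Springer, 2001).

## Appendix A: Mean oscillation Lemma

Let $\mathsf Mh(a)$ be the largest average of $|h|$ over a ball containing $a$. Under volume doubling, the maximal theorem [22, Ch. 2] gives

$$
|\{\mathsf Mh>\lambda\}|\le\frac C\lambda\sum|h| ,
$$

and $\mathsf M$ is bounded on $\ell^q$ for $q>1$. Since $p<2$, the operator $\mathsf M_ph=(\mathsf M|h|^p)^{1/p}$ is bounded on $\ell^2$, with norm at most $C$.

*Proof of Lemma 3.* Both $S$ and $E$ are sums over the coordinates of the signals, so we may assume scalar signals. In this appendix $R=\sqrt g$.

**Step 1: removing the large scales.** If $R<1$, the hypothesis on balls of radius $1$ shows that $f$ changes by at most $Cm/R$ between neighbors, and Lemma 2 applies. So let $R\ge1$.

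Let $k_a(b)$ be the probability distribution proportional to $(1-d(a,b)/R)_+$, and put $f_a^\circ=\sum_bk_a(b)f_b$. For neighbors $a,a'$, both distributions are supported in $Q=Q(a,2R)$. By doubling,

$$
k_a\le\frac C{|Q|},\qquad|k_a-k_{a'}|\le\frac C{R|Q|} .
$$

Subtracting $\langle f\rangle_Q$ from $f$, we find $|f_a^\circ-\langle f\rangle_Q|\le Cm$ and $|f_a^\circ-f_{a'}^\circ|\le Cm/R$. By Lemma 2, $f^\circ$ has defect at most $Cm$.

Put $h=f-f^\circ$. These bounds give $\operatorname{osc}h\le Cm$ on balls of radius at most $R$, and $\langle|h|\rangle\le Cm$ on balls of radius $2R$. A ball of radius $r>R$ is covered by the balls of radius $2R$ around a maximal set of its points with mutual distances above $2R$. By doubling, their total size is at most $C$ times its own. Hence $\operatorname{osc}_Qh\le Cm$ on all balls.

It remains to prove

$$
\Big|\sum_ah_aS_a\Big|\le Cm\,\big(\|x\|\|y\|+\|u\|\|v\|\big). \tag{9}
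$$

Replacing $y$ by $ty$ and $x$ by $x/t$ changes neither side, so we may take $t=1$.

**Step 2: testing against bumps.** Put

$$
\Phi=\mathsf M_px\cdot\mathsf M_py+\mathsf M_pu\cdot\mathsf M_pv .
$$

Then $|S|\le\Phi$ and $\sum\Phi\le C(\|x\|\|y\|+\|u\|\|v\|)$. If $\Phi$ vanishes somewhere, it vanishes everywhere and $S=0$. So assume $\Phi>0$.

A *bump* on $Q(a,r)$, with $r\ge1$, is a function $\varphi$ with values in $[0,1]$ that is supported in this ball and changes by at most $C/r$ between neighbors. We claim that

$$
\Big|\sum\varphi S\Big|\le C\,|Q(a,r)|\,\min_{Q(a,r)}\Phi . \tag{10}
$$

Use (4), with $z$ the mean of $v$ over the nodes of $Q'=Q(a,2r)$. Only components of $Q'$ contribute. By Hölder's inequality and the degree bound, the first term is at most

$$
\frac Cr\,|Q'|\,\langle|v-z|^{p'}\rangle_{Q'}^{1/p'}\,\langle|y|^p\rangle_{Q'}^{1/p}.
$$

By (2), this is at most $C|Q'|\,\mathsf M_px(b)\,\mathsf M_py(b)$ for every $b\in Q(a,r)$.

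Every edge of $Q'$ has an adjacent node in $Q'$, so the nodes make up at least a fixed fraction of $Q'$. Thus $|z|\le C\langle|v|\rangle_{Q'}$, and the second term is at most $C|Q'|\,\mathsf M_pv(b)\,\mathsf M_pu(b)$. This proves (10).

**Step 3: Whitney partitions.** Let $U$ be a proper subset of the components, and put $r(a)=d(a,U^c)$. Go through $U$ in order of decreasing $r(a)$. Select $a$ whenever $Q(a,r(a)/12)$ is disjoint from the balls already selected. Call the selected points $a_I$, and write $r_I=r(a_I)$.

Every point of $U$ lies within $r_I/6$ of some $a_I$. The functions $\zeta_I=(1-2d(\cdot,a_I)/r_I)_+$ therefore have sum at least $2/3$ on $U$. On the support of $\zeta_I$,

$$
r_I/2<r(\cdot)<3r_I/2. \tag{11}
$$

Thus the supports lie in $U$, and overlapping supports have comparable radii. By doubling, at most $C$ of them overlap at any point.

Put $\varphi_I=\zeta_I/\sum_J\zeta_J$ on $U$, and $\varphi_I=0$ elsewhere. Then $\varphi_I$ is a bump on $Q(a_I,r_I)$. For $r_I\le8$ the bound on its increments is trivial. For $r_I>8$ all neighbors of its support lie in $U$, and the bound follows from (11) and the bounded overlap.

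Complete this family by the indicator functions of the points outside $U$, which we regard as bumps of radius $1$. We obtain a partition of unity in which every ball $Q(a_I,r_I)$ meets $U^c$, and

$$
\sum\varphi_I\ge c\,|Q(a_I,r_I)|. \tag{12}
$$

If $U$ is the whole network, we use the single function $\varphi_I=1$, with $r_I$ equal to the diameter.

**Step 4: telescoping.** For $k\in\mathbb Z$, take the partition belonging to $U_k=\{\Phi>2^k\}$. Put

$$
h_I=\frac{\sum\varphi_Ih}{\sum\varphi_I},\qquad\Sigma_k=\sum_Ih_I\sum\varphi_IS .
$$

For very negative $k$ we have $\Sigma_k=0$, because $\sum S=0$. For large $k$ we have $\Sigma_k=\sum hS$. With $I$ at level $k$ and $J$ at level $k+1$,

$$
\Sigma_{k+1}-\Sigma_k=\sum_{I,J}(h_J-h_I)\sum\varphi_I\varphi_JS .
$$

An indicator $\varphi_I$ of a point outside $U_k$ meets only the same indicator at level $k+1$, so it contributes nothing. The same is true if $U_{k+1}$ is the whole network.

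Consider any other $I$, and a $J$ whose support meets that of $I$. From (11) and $U_{k+1}\subset U_k$ we get $r_J\le3r_I$. So $\varphi_I\varphi_J$ is a bump on $Q(a_J,r_J)$, and the support of $\varphi_J$ lies in $Q_I=Q(a_I,4r_I)$. The ball $Q(a_J,r_J)$ contains a point where $\Phi\le2^{k+1}$. By (10) and (12),

$$
\Big|\sum\varphi_I\varphi_JS\Big|\le C2^k\sum\varphi_J .
$$

By (12) and doubling, $|h_I-\langle h\rangle_{Q_I}|\le Cm$. Summing over the $J$ that meet $I$ gives

$$
\sum_J|h_J-h_I|\sum\varphi_J\le\sum_{Q_I}|h-h_I|\le Cm|Q_I|\le Cm\sum\varphi_I .
$$

Summing over $I$, we obtain $|\Sigma_{k+1}-\Sigma_k|\le Cm\,2^k|U_k|$. Since $\sum_k2^k|U_k|\le2\sum\Phi$, inequality (9) follows. ∎

## Appendix B: Insertion Lemma

*Proof of Lemma 4.* Put $R=\sqrt g$. It suffices to consider integer radii. We write $3Q$ for the concentric ball of three times the radius. Define the damped maximal operator

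$$
\mathcal Mh(a)=\max_{Q\ni a}\,e^{-2r/R}\langle|h|\rangle_Q ,
$$

where $r$ is the radius of $Q$. Balls of radius $0$ give $\mathcal Mh\ge|h|$.

**Step 1: a two-weight bound.** Let $\lambda>0$. By greedy selection in order of decreasing radius, the set $\{\mathcal Mh>\lambda\}$ is covered by the triples of disjoint balls $Q$ with $e^{-2r/R}\langle|h|\rangle_Q>\lambda$. For each such ball, Cauchy–Schwarz gives

$$
\lambda^2\le e^{-4r/R}\,\langle|h|^2e^{\alpha'}\rangle_Q\,\langle e^{-\alpha'}\rangle_Q .
$$

The hypothesis on $3Q$ and doubling give

$$
\sum_{3Q}e^\alpha\le\frac{C|Q|\,e^{3r/R}}{\langle e^{-\alpha'}\rangle_Q}.
$$

Multiplying these bounds and summing over the balls,

$$
\lambda^2\sum_{\{\mathcal Mh>\lambda\}}e^\alpha\le C\sum|h|^2e^{\alpha'} .
$$

Marcinkiewicz interpolation with the trivial $\ell^\infty$ bound yields

$$
\sum(\mathcal Mh)^3e^\alpha\le C\sum|h|^3e^{\alpha'} .
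$$

The hypothesis is invariant under $(\alpha,\alpha')\mapsto(-\alpha',-\alpha)$, so the same estimate holds for that pair.

**Step 2: iteration.** By Step 1, the sublinear operator

$$
\mathcal Th=e^{\alpha/3}\mathcal M(e^{-\alpha'/3}h)+e^{-\alpha'/3}\mathcal M(e^{\alpha/3}h)
$$

is bounded on $\ell^3$ by a constant $C_4$ that depends only on $C_0$. The function $h=\sum_{k\ge0}(2C_4)^{-k}\mathcal T^k1$ is positive and satisfies $\mathcal Th\le2C_4h$. Put $h_1=\mathcal M(e^{\alpha/3}h)$ and $h_2=\mathcal M(e^{-\alpha'/3}h)$. Then

$$
e^{\alpha/3}h\le h_1\le2C_4\,e^{\alpha'/3}h,\qquad e^{-\alpha'/3}h\le h_2\le2C_4\,e^{-\alpha/3}h .
$$

Hence $\psi=\tfrac32\log(h_1/h_2)$ lies between $\alpha-C$ and $\alpha'+C$.

**Step 3: oscillation.** It remains to show that $\operatorname{osc}_Q\log\mathcal M\omega\le C(1+r/R)$ for every positive function $\omega$ and every ball $Q$ of radius $r\ge1$. Let $\mu=\min_Q\mathcal M\omega$.

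Suppose that a ball of radius $r'\ge r$ meets $Q$. The concentric ball of radius $r'+2r\le3r'$ contains $Q$. By doubling, the damped average of $\omega$ over the original ball is at most $Ce^{4r/R}\mu$. A ball of radius $r'<r$ that meets $Q$ lies in $3Q$. Therefore, on $Q$,

$$
\mathcal M\omega\le\max\big\{Ce^{4r/R}\mu,\ \mathsf M(\omega\mathbf 1_{3Q})\big\}.
$$

Also $\langle\omega\rangle_{3Q}\le e^{6r/R}\mu$. By the maximal theorem, for $\lambda\ge C$ the fraction of $Q$ on which $\mathcal M\omega>\lambda e^{6r/R}\mu$ is at most $C/\lambda$. Integrating this bound against $d\lambda/\lambda$ gives

$$
\big\langle\log(\mathcal M\omega/\mu)\big\rangle_Q\le C+6r/R .
$$

The function $\log(\mathcal M\omega/\mu)$ is nonnegative on $Q$, so its mean oscillation is at most twice its mean. ∎
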